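# How Much Noise Does Conformity Require? Logit Fictitious Play on Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fudenberg and Takahashi show that agents who follow stochastic fictitious play, and see only their own matches, come to share the same beliefs if their responses are noisy enough. We ask how far their condition can be relaxed when responses are logit. Let $\beta^*$ be the supremum of the logit parameters at which beliefs merge almost surely in every finite symmetric game with payoffs in $[0,1]$. Under uniform matching of $M$ agents, $\beta^*=2(M-1)$. If each link is kept with a fixed probability $p\in(0,1)$, then with high probability $\beta^*$ falls to $(1+o(1))\log M/(1-p)$. On a network formed from $d\le M/2$ random pairings, $\beta^*$ is with high probability of order $\min\{\sqrt d,\log M\}$. It equals $\frac12\log(Md)+O(\log\log M)$ when $C\log^2M\le d\le M/\log M$. The logarithmic barrier comes from common-interest games, built from the network, in which actions serve as name tags.

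# 1 Introduction

Suppose that the members of a population learn to play a game from personal experience. No two of them have the same sample, so their forecasts differ. A model with one representative learner can describe their long-run beliefs only if these differences die out.

Fudenberg and Takahashi [2008], henceforth FT, give a condition under which this happens in stochastic fictitious play (SFP). Let $K$ be a Lipschitz constant of the smoothed best response, and let $\Delta$ be the largest total variation distance between two agents' distributions of opponents. Their Lemma 7 shows that beliefs merge if $K\Delta<1$. Under uniform matching this reads $M>K+1$, so a large population can have very precise responses. On most other networks $\Delta$ is bounded away from zero, and the condition gains nothing from the size of the population.

One would expect to do much better. An agent with $d$ random partners sees the population average up to an error of order $1/\sqrt d$, and the nontrivial eigenvalues of the matching matrix are at most of that order. This suggests that beliefs should merge until the logit parameter is of order $\sqrt d$.

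We show that this guess is right only when $d$ is at most of order $\log^2M$. Normalize payoffs to $[0,1]$, and let $\beta^*$ be the critical logit parameter below which beliefs merge in every finite symmetric game. The table gives the thresholds. Its first row is essentially due to FT, and the other rows hold with probability tending to one over the draw of the network.

| Network | Guarantee from FT's argument | $\beta^*$ |
|---|---|---|
| Uniform matching | $2(M-1)$ | $2(M-1)$ |
| Links kept with fixed probability $p\in(0,1)$ | $(2+o(1))/(1-p)$ | $(1+o(1))\log M/(1-p)$ |
| $d$ random pairings, $1\le d\le M/2$ | at most $4$ | $\Theta(\min\{\sqrt d,\log M\})$ |
| The same, $C\log^2M\le d\le M/\log M$ | at most $4$ | $\frac12\log(Md)+O(\log\log M)$ |

Thus FT's condition can be improved by an unbounded factor, but their conclusion for uniform matching is fragile. Deleting half of the links at random lowers the threshold from about $2M$ to about $2\log M$.

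Two different games bound the threshold. The first is FT's anti-coordination game, whose homogeneous rest point becomes unstable at order $\sqrt d$. The second is a "name-tag game," in which each action is assigned to a group of agents, and two actions are compatible if their groups are linked. When all agents play their own tags, each sees a distinctive mix of actions, to which her own tag is the best reply. Agents can therefore sustain different beliefs even though they never observe identities. On a sparse random network about $\sqrt{Md}$ tags suffice, and a logit agent can pick one of $m$ actions once her parameter is about $\log m$.

The main work is to show that no game causes disagreement much earlier, however many actions it has and whether or not play converges. We do this with a mixing inequality for random networks whose error is proportional to the relative entropy of the agents' strategies.

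# 2 Preliminaries

## 2.1 Stage Game

The game is symmetric, with a set $S$ of $m$ actions and payoff function $u:S^2\to[0,1]$, extended bilinearly to $\mathbb R^S\times\mathbb R^S$. Let $\Sigma$ be the simplex of mixed strategies, and identify actions with its vertices. We use the total variation norm $\|x\|=\frac12\sum_s|x(s)|$. Thus $|u(s,x)|\le2\|x\|$ for all $x$, and $|u(s,x)|\le\|x\|$ if the coordinates of $x$ sum to zero. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

All agents use the logit response with parameter $\beta>0$,
$$f(\theta)(s)=\frac{\exp(\beta u(s,\theta))}{\sum_t\exp(\beta u(t,\theta))}.$$

**Lemma 1.** *If $\sum_sv(s)=0$, then $\|Df(\theta)v\|\le\frac\beta2\|v\|$. If in addition $f(\theta)$ gives probability at least $1-\eta$ to one action, then $\|Df(\theta)v\|\le2\beta\eta\|v\|$.*

*Proof.* Let $Y=u(s,v)$, with $s$ drawn from $f(\theta)$. Differentiation gives $\|Df(\theta)v\|=\frac\beta2E|Y-EY|$. Since $|Y|\le\|v\|$, we have $E|Y-EY|\le\|v\|$. In the second case, an independent copy $Y'$ differs from $Y$ with probability at most $2\eta$, so $E|Y-EY|\le E|Y-Y'|\le4\eta\|v\|$. $\square$

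## 2.2 Stochastic Fictitious Play

We use FT's model with asynchronous clocks and non-uniform matching. In each period, independently of the past, the pair $\{i,j\}$ is drawn with probability $p_{ij}=p_{ji}$. Here $p_{ii}=0$ and $p_i=\sum_jp_{ij}>0$. The matching matrix $Q$ has entries $q_{ij}=p_{ij}/p_i$ and rows $q_i$.

Each agent starts with nonnegative prior weights on $S$, not all zero. After each of her matches she adds one to the weight of the action she observed. Her belief $\theta_{i,n}\in\Sigma$ after period $n$ is her normalized weight vector. Matched agents draw their actions independently from the logit responses to their beliefs.

**Definition 1.** Beliefs *conform* if $\max_{i,j}\|\theta_{i,n}-\theta_{j,n}\|\to0$. The *conformity threshold* $\beta^*$ of a network is the supremum of those $\beta$ for which beliefs conform with probability 1 in every game of Section 2.1 and from all priors.

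Scaling payoffs down is equivalent to lowering $\beta$. Hence conformity is guaranteed at every $\beta<\beta^*$.

The matrix $Q$ is self-adjoint on $L^2(\nu)$, where $\nu_i=p_i/2$. Let $\lambda$ be its norm on functions of mean zero. Let $-\lambda_-$ be its least eigenvalue, which is negative because $Q$ has trace zero. Finally, set
$$\Delta=\max_{i,j}\|q_i-q_j\|,\qquad\delta=\max_i\|q_i-\nu\|.$$
Since $\nu$ is an average of the rows, $\delta\le\Delta$.

## 2.3 Dynamical Systems

Consider a recursion
$$x_{n+1}-x_n=\frac1{n+1}\big(F(x_n)+U_{n+1}+b_{n+1}\big),$$
where $F$ is smooth, $U$ and $b$ are adapted to a filtration $\{\mathcal F_n\}$, and $E(U_{n+1}\mid\mathcal F_n)=0$. We use the same two results as FT.

**Theorem A** (Benaïm [1999]). *Suppose that $x_n$ stays in a compact convex set that is forward invariant for $\dot x=F(x)$, that $U_n$ is uniformly bounded, and that $b_n\to0$ almost surely. Then almost surely the set of limit points of $x_n$ is compact and invariant for this equation.*

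**Theorem B** (Brandière and Duflo [1996]). *Let the recursion take values in an open set, and let $x^*$ be a rest point at which $DF$ has an eigenvalue with positive real part. Let $U_n^+$ be the projection of $U_n$ on the generalized eigenspaces of such eigenvalues, along the remaining ones. Suppose that almost surely $\sum|b_n|^2<\infty$, $\limsup E(|U_{n+1}|^2\mid\mathcal F_n)<\infty$, and $\liminf E(|U_{n+1}^+|\mid\mathcal F_n)>0$. Then $P(x_n\to x^*)=0$.*

The differential equation associated with SFP is
$$\dot\theta_i=F_i(\theta)=\sum_jq_{ij}f(\theta_j)-\theta_i.\tag{1}$$
Let $\Lambda$ be the set of limit points of the belief profile.

**Lemma 2.** *Almost surely, $\Lambda$ is compact, and each of its points lies on a solution of (1) that stays in $\Lambda$ for all $t\in\mathbb R$. Along such a solution,*
$$\theta_i(0)=\int_0^\infty e^{-t}\sum_jq_{ij}f(\theta_j(-t))\,dt.\tag{2}$$

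*Proof.* Let $\xi_{i,n+1}$ be the action that $i$ observes in period $n+1$ minus $\theta_{i,n}$, or zero if she does not play. Let $y_{i,n}=(\bar\kappa_{i,n}+1)/(n+1)$, where $\bar\kappa_{i,n}$ is her total weight. Then
$$\theta_{i,n+1}-\theta_{i,n}=\frac{\xi_{i,n+1}}{(n+1)y_{i,n}},\qquad E(\xi_{i,n+1}\mid\mathcal F_n)=p_iF_i(\theta_n),$$
and $y_{i,n}\to p_i$ almost surely. Apply Theorem A with $U_i=\xi_i/p_i-F_i$ and $b_i=(1/y_i-1/p_i)\xi_i$. Variation of constants gives (2). $\square$

# 3 Conformity on a Fixed Network

## 3.1 General Bounds

The first lower bound in the next theorem is FT's argument in the total variation norm, and the upper bound is their anti-coordination example placed on a network. The logarithmic bound is the new part.

**Theorem 1.** *On every network,*
$$\max\left\{\frac2\Delta,\ \frac2\delta\log\Big(1+\frac\delta\lambda\Big)\right\}\le\beta^*\le\frac2{\lambda_-}.$$

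*Proof.* Let $D$ be the maximum of $\|\theta_i-\theta_j\|$ over $i,j$ and $\theta\in\Lambda$. The vector $q_i-q_j$ is a difference of two probability vectors multiplied by a number at most $\Delta$. So (2) and Lemma 1 give $D\le\Delta\beta D/2$, and $D=0$ if $\beta<2/\Delta$.

For the second bound, let $V$ be the maximum, over $\theta\in\Lambda$ and $s\in S$, of the standard deviation of $j\mapsto u(s,f(\theta_j))$ under $\nu$. Fix $\theta\in\Lambda$, and put
$$\bar\theta=\sum_i\nu_i\theta_i,\qquad\mu=f(\bar\theta),\qquad h_i(s)=u(s,\theta_i-\bar\theta).$$
By (2),
$$h_i(s)=\int_0^\infty e^{-t}\sum_j(q_{ij}-\nu_j)\,u(s,f(\theta_j(-t)))\,dt.$$
Hence $|h_i(s)|\le\delta$, and Minkowski's inequality gives $\sum_i\nu_ih_i(s)^2\le\lambda^2V^2$.

For $x\in\Sigma$, the Cauchy–Schwarz inequality gives $\|x-\mu\|^2\le1-\langle\sqrt x,\sqrt\mu\rangle^2$. The right side is the squared Euclidean distance from $\sqrt\mu$ to the line spanned by $\sqrt x$. When $x=f(\theta_i)$, that line contains $\sqrt\mu\,e^{\beta h_i/2}$. Therefore
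$$\|f(\theta_i)-\mu\|^2\le\sum_s\mu(s)\big(e^{\beta h_i(s)/2}-1\big)^2\le A^2\sum_s\mu(s)h_i(s)^2,$$
where $A=(e^{\beta\delta/2}-1)/\delta$. Averaging over agents yields
$$\sum_i\nu_i\|f(\theta_i)-\mu\|^2\le A^2\lambda^2V^2.\tag{3}$$
The left side bounds the variance of $i\mapsto u(s,f(\theta_i))$ for every $s$, so $V\le A\lambda V$.

If $\beta<\frac2\delta\log(1+\delta/\lambda)$, then $A\lambda<1$ and $V=0$. By (3), all agents use the same mixed strategy at each point of $\Lambda$. By (2), they have the same belief.

The upper bound is proved in the Appendix. $\square$

Under uniform matching $\Delta=\lambda_-=1/(M-1)$, so $\beta^*=2(M-1)$.

## 3.2 The Name-Tag Game

Partition the agents into $m\ge2$ nonempty groups $V_s$, $s\in S$, and let $\tau(i)$ be the index of $i$'s group. The *name-tag game* has
$$u(s,t)=\begin{cases}1&\text{if }q_{ij}>0\text{ for some }i\in V_s,\ j\in V_t,\\0&\text{otherwise.}\end{cases}$$
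This is a common-interest game, and every action is available to every agent. If all agents play their own tags, agent $i$ faces $\sigma_i=\sum_jq_{ij}\tau(j)$ and earns 1. Her loss from any deviation is at least
$$\gamma=1-\max_i\max_{s\ne\tau(i)}u(s,\sigma_i).$$

**Theorem 2.** *Suppose that $\beta\ge1$ and $e^{\beta\gamma}\ge11\beta m$. From any priors, SFP in the name-tag game converges with positive probability to a linearly stable rest point of (1) at which each agent plays her own tag with probability at least $1-1/(4\beta)$. In particular, $\beta^*\le\beta$.*

*Proof.* Put $\eta=1/(4\beta)$ and $B_i=\{\theta\in\Sigma:\|\theta-\sigma_i\|\le2\eta\}$. On $B_i$, the tag $\tau(i)$ has a payoff advantage of at least $\gamma-4\eta$, so
$$\|f(\theta)-\tau(i)\|\le me^{1-\beta\gamma}\le\eta.\tag{4}$$
Since $\eta\le1/4$, agents with different tags have disjoint sets $B_i$. By Lemma 1, $f$ is $\frac12$-Lipschitz on each $B_i$.

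Every finite sequence of feasible matches and actions has positive probability. Take a long sequence in which the frequencies of the pairs are close to $p_{ij}$ and everyone plays her tag. For any $N$, this gives an event of positive probability after which every agent has total weight at least $N$ and a belief within $\eta$ of $\sigma_i$. Condition on it.

Given the past and the fact that $i$ is drawn, her next observation has mean $\sum_jq_{ij}f(\theta_j)$. Let $Z_{i,k}$ be the sum of her next $k$ observations minus these conditional means. This is a martingale in $k$, and its increments have coordinates in $[-1,1]$. By Azuma's inequality,
$$P\big(\|Z_{i,k}\|>\eta(N+k)\text{ for some }i,k\big)\le2mM\sum_{k\ge1}e^{-2\eta^2(N+k)/m^2}.$$
Choose $N$ so that the right side is less than one.

On the complementary event, beliefs never leave $\prod_iB_i$. Indeed, while they remain there, (4) puts each conditional mean within $\eta$ of $\sigma_i$. Agent $i$'s next belief is then a weighted average of her starting belief and these means, plus a term of norm at most $\|Z_{i,k}\|/(N+k)\le\eta$.

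On this event $\Lambda\subset\prod_iB_i$. In the norm $\max_i\|\theta_i\|$, equation (2) shows that the diameter of $\Lambda$ is at most half of itself. So $\Lambda$ is a single rest point. The Jacobian there is minus the identity plus an operator of norm at most $1/2$, so the point is linearly stable. $\square$

## 3.3 Dense Random Networks

**Corollary 1.** *Fix $p\in(0,1)$. Link each pair independently with probability $p$, and draw one link uniformly in each period. As $M\to\infty$, $\beta^*/\log M\to1/(1-p)$ in probability.*

*Proof.* By Chernoff's bound, with probability tending to one every agent has $(p+o(1))M$ neighbors and every pair has $(p^2+o(1))M$ common neighbors. So $\delta$ and $\Delta$ are $1-p+o(1)$.

The adjacency matrix is within $O(\sqrt M)$, in operator norm, of the constant matrix with entries $p$ (Füredi and Komlós [1981]). After symmetric normalization by the degrees, it is within $O(M^{-1/2})$ of a matrix of rank one. Hence $\lambda=O(M^{-1/2})$, and Theorem 1 gives the lower bound.

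For the upper bound, give each agent her own tag. Then $m=M$ and $\gamma=1-p+o(1)$. For any fixed $\varepsilon>0$ and large $M$, Theorem 2 applies at $\beta=(1+\varepsilon)\log M/(1-p)$. $\square$

# 4 Conformity on Random Regular Networks

Let $M$ be even and $1\le d\le M/2$. Draw $d$ independent uniform pairings of the whole population, once and for all. In each period, one of the resulting $Md/2$ links, counted with multiplicity, is chosen uniformly. Thus $dq_{ij}$ is the number of pairings that join $i$ and $j$, and $\nu$ is uniform. We call this the *random $d$-network*. "With high probability" refers to the draw of the network and means with probability tending to one as $M\to\infty$, uniformly in $d$.

Here $\Delta\ge\delta\ge1-d/M\ge1/2$, so FT's argument cannot reach beyond $\beta=4$. Theorem 1 gives a lower bound of order $\log d$. To go further we use the following facts.

**Theorem C** (Cook, Goldstein, and Johnson [2018, Theorem 2.6(b) and Proposition 2.3(b)]). *In the random $d$-network:*

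1. *$\lambda\le C/\sqrt d$ with high probability.*
2. *If $(W_{ij})$ is a fixed matrix of zeros and ones and $Z=d\sum_{i,j}q_{ij}W_{ij}$, then for every $X>0$,*
$$P\big(Z>EZ+C\sqrt{X\,EZ}+CX\big)\le e^{-X}.$$

The second statement is the Bernstein form of their tail bound, applied to the symmetric part of $W$.

## 4.1 A Mixing Inequality

Write $R_{ij}=q_{ij}-1/M$. The matrix $R$ has zero row sums and Euclidean operator norm $\lambda$.

A *labeling* $g$ gives each agent a number $g_i\in\{0,1,\dots,\ell\}$, where 0 means unlabeled. Its *cost* is
$$H(g)=\frac1M\sum_{i:\,g_i\ge1}\log(2g_i).$$
The next lemma says that cheap labels carry little information about who is linked to whom, provided that there are far fewer than $\sqrt{Md}$ of them.

**Lemma 3.** *With high probability the following holds for every $\ell\ge1$, all labelings $g,g'$, and every $W:\{0,\dots,\ell\}^2\to[0,1]$ that vanishes when either argument is 0:*
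$$\frac1M\sum_{i,j}R_{ij}W(g_i,g'_j)\le C\Big(\frac1{\sqrt d}+\frac\ell{\sqrt{Md}}\Big)\big(H(g)+H(g')\big).$$

*Proof.* See Appendix. $\square$

We now pass from labels to mixed strategies. For families $a=(a_i)$ and $b=(b_j)$ of vectors in $\mathbb R^S$, define
$$\mathcal B(a,b)=\frac1M\sum_{i,j}R_{ij}\,u(a_i,b_j).$$
Let $D(x\|\mu)=\sum_sx(s)\log(x(s)/\mu(s))$ denote relative entropy.

**Lemma 4.** *With high probability the following holds in every game. Let $L\ge1$, let $x_i,x_i'\in\Sigma$ have all coordinates at most $L/m$, and let $\mu,\mu'\in\Sigma$ have full support. Put $a_i=x_i-\mu$ and $b_i=x_i'-\mu'$. Let $I$ and $I'$ be the averages over agents of $D(x_i\|\mu)$ and $D(x'_i\|\mu')$. Then*
$$\mathcal B(a,b)\le C\Big(\frac1{\sqrt d}+\frac L{\sqrt{Md}}\Big)(I+I').$$

*Remark 1.* The inequality has no additive error. This is what allows us to exclude arbitrarily small disagreements as well as large ones.

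*Proof.* Assume that Lemma 3 and the first part of Theorem C hold. Put $r_i=x_i/\mu$, and split $a_i=a_i^0+a_i^1$, where
$$a_i^0=\mu\varphi_i,\qquad\varphi_i=\min\{r_i,2\}-1,\qquad a_i^1=\mu\,(r_i-2)_+.$$
Split $b_i$ in the same way. We have $D(x_i\|\mu)=\sum_s\mu(s)\psi(r_i(s))$, where $\psi(r)=r\log r-r+1$. This function is comparable to $(r-1)^2$ on $[0,2]$ and to $r\log r$ on $[2,\infty)$. Hence
$$(\min\{r,2\}-1)^2\le C\psi(r),\qquad(r-2)_+\log(5r)\le C\psi(r).\tag{5}$$

*Step 1: bounded likelihood ratios.* Apply the operator norm of $R$ separately for each action $s$:
$$\mathcal B(a^0,b)\le\lambda\sum_s\mu(s)\Big(\frac1M\sum_i\varphi_i(s)^2\Big)^{1/2}\Big(\frac4M\sum_j\|b_j\|^2\Big)^{1/2}\le C\lambda\sqrt{II'}.$$
The last step uses Jensen's inequality, (5), and Pinsker's inequality. Since $\|a_i^1\|\le\|a_i\|$, the same argument with the two sides exchanged gives $\mathcal B(a^1,b^0)\le C\lambda\sqrt{II'}$. It remains to bound $\mathcal B(a^1,b^1)$.

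*Step 2: encoding the remainder by labels.* We use a variant of the greedy rejection sampler of Harsha, Jain, McAllester, and Radhakrishnan [2010]. Put $\pi(s)=\frac12(\mu(s)+1/m)$ and $\rho_i=a_i^1/\pi$. Then $\rho_i\le2r_i$ and $\rho_i\le2L$. Let $\ell=\lceil2L\rceil$, and for $1\le k\le\ell$ define
$$\rho_{ik}(s)=\min\{1,(\rho_i(s)-k+1)_+\},\qquad v_{ik}=1-\frac12\sum_{k'<k}\sum_s\pi(s)\rho_{ik'}(s).$$
Then $\sum_k\rho_{ik}=\rho_i$. Also $v_{ik}\ge1/2$, because $a_i^1$ has total mass at most one.

Draw one list of actions $s_1,\dots,s_\ell$ independently from $\pi$, common to all agents. At step $k$, each agent $i$ who is still unlabeled takes label $k$ with probability $\rho_{ik}(s_k)/(2v_{ik})\le1$. Call the resulting labeling $g$.

The action $s_k$ is independent of the earlier steps. By induction, $i$ reaches step $k$ unlabeled with probability $v_{ik}$, and $P(g_i=k,\ s_k=s)=\pi(s)\rho_{ik}(s)/2$. Summing over $k$ gives
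$$P(g_i\ge1,\ s_{g_i}=s)=a_i^1(s)/2.\tag{6}$$
On the event in (6) we have $r_i(s)>2$ and $g_i\le\rho_i(s)+1\le\frac52r_i(s)$. By (5),
$$EH(g)\le\frac1{2M}\sum_{i,s}\mu(s)(r_i(s)-2)_+\log(5r_i(s))\le CI.$$

*Step 3: applying Lemma 3.* Independently construct a list $t_1,\dots,t_\ell$ and a labeling $g'$ from $b^1$, so that $EH(g')\le CI'$. Set $W(k,k')=u(s_k,t_{k'})$ for $k,k'\ge1$, and $W=0$ otherwise. By independence and (6),
$$u(a_i^1,b_j^1)=4\,EW(g_i,g_j')\quad\text{for all }i,j.$$
Lemma 3 applies to every realization of $(g,g',W)$. Taking expectations and using $\ell\le3L$ gives the required bound on $\mathcal B(a^1,b^1)$. $\square$

## 4.2 The Threshold

**Theorem 3.** *There is $c_0>0$ such that the random $d$-network, $1\le d\le M/2$, has the following property with high probability. For every $m$, in every symmetric $m$-action game with payoffs in $[0,1]$ and from all priors, beliefs conform almost surely whenever*
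$$\beta\left(1+\frac{\min\{m,e^\beta\}}{\sqrt M}\right)\le c_0\sqrt d.\tag{7}$$

*Proof.* Fix a network for which Lemma 4 holds. Every coordinate of a logit response is at most $L/m$, where $L=\min\{m,e^\beta\}$.

Along a solution in $\Lambda$, let $\bar\theta(t)$ be the average belief, and put
$$x_i(t)=f(\theta_i(t)),\qquad\mu(t)=f(\bar\theta(t)),\qquad a_i(t)=x_i(t)-\mu(t).$$
Let $I(t)$ be the average of $D(x_i(t)\|\mu(t))$. This is a continuous function of the belief profile. Choose the solution so that $I(0)$ is its maximum $I^*$ over $\Lambda$.

The logit formula gives
$$D(x_i\|\mu)+D(\mu\|x_i)=\beta\,u(a_i,\theta_i-\bar\theta).$$
Since $R$ has zero row sums, (2) gives
$$\theta_i(0)-\bar\theta(0)=\int_0^\infty e^{-t}\sum_jR_{ij}a_j(-t)\,dt.$$
Combining these identities with Lemma 4, we obtain
$$I^*\le\beta\int_0^\infty e^{-t}\,\mathcal B(a(0),a(-t))\,dt\le\frac{2C\beta}{\sqrt d}\Big(1+\frac L{\sqrt M}\Big)I^*.$$
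If $c_0<1/(2C)$, condition (7) forces $I^*=0$. All agents then play alike at every point of $\Lambda$, and (2) shows that their beliefs coincide. $\square$

The two terms in (7) correspond to the two games of Section 3. To match the second term, we show that agents can share tags.

**Lemma 5.** *Partition the agents, before the network is drawn, into $m$ groups whose sizes differ by at most one. With high probability:*

1. *If $\log^2M\le d\le M/2$ and $m=M$, then $\gamma\ge1/4$.*
2. *If $\log^2M\le d\le M/\log M$ and $m=\lceil\sqrt{Md\log M}\rceil$, then $\gamma\ge1-60/\log M$.*

*Proof.* See Appendix. $\square$

**Theorem 4.** *There are $c,C>0$ such that, for $1\le d\le M/2$, the random $d$-network satisfies with high probability*
$$c\min\{\sqrt d,\log M\}\le\beta^*\le C\min\{\sqrt d,\log M\}.$$
*If $C\log^2M\le d\le M/\log M$, then with high probability*
$$\big|\beta^*-\tfrac12\log(Md)\big|\le2\log\log M.$$

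*Proof. Lower bounds.* Condition (7) holds for all $m$ if $\beta\le\frac12\min\{c_0\sqrt d,\log M\}$. For the second claim, take $\beta=\frac12\log(Md)-2\log\log M$. Then $\beta\le\log M$ and $\beta e^\beta/\sqrt M\le\sqrt d/\log M$. Both quantities are at most $c_0\sqrt d/2$ when $d\ge C\log^2M$ and $C$ and $M$ are large.

*Upper bounds.* The $M-1$ eigenvalues of $Q$ on functions of mean zero sum to $-1$. Their squares sum to
$$\sum_{i,j}q_{ij}^2-1\ge\frac Md-1\ge\frac M{2d}.$$
Their absolute values therefore sum to at least $M/(2d\lambda)$, and the negative eigenvalues contribute at least half of that sum. Hence $\lambda_-\ge1/(4d\lambda)\ge c/\sqrt d$. Theorem 1 now gives $\beta^*\le C\sqrt d$.

If $d\ge\log^2M$, the first part of Lemma 5 lets us apply Theorem 2 at $\beta=5\log M$ for large $M$. This completes the first claim.

For the second, take $m$ as in the second part of Lemma 5, and put $\beta=\log m+\log\log M+124$. For large $M$ we have $\beta\le2\log M$, so $\beta\gamma\ge\beta-120$ and
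$$e^{\beta\gamma}\ge e^4m\log M\ge11\beta m.$$
By Theorem 2, $\beta^*\le\frac12\log(Md)+\frac32\log\log M+O(1)$. $\square$

## 4.3 The Role of the Action Set and of Randomness

*Remark 2.* Large action sets are needed for the logarithmic barrier. For games with at most $\sqrt M$ actions, Theorem 3 and the two-action example show that the threshold is of order $\sqrt d$ throughout $1\le d\le M/2$. If $d\ge C\log^2M$, condition (7) also shows that any game in which conformity fails at some $\beta\le2\log M$ has at least $c\sqrt{Md}/\log M$ actions. In the range of the second claim of Theorem 4, our example therefore has the fewest possible actions, up to a factor $O(\log^{3/2}M)$.

*Remark 3.* Theorem 4 does not follow from the bound on $\lambda$ alone. Fix a large $d$. By Theorem C and Lemma 5, some $d$-regular network on $2d$ agents has $\lambda\le C/\sqrt d$, and has $\gamma\ge1/4$ when each agent has her own tag. Replace each agent by $N$ copies, and each link by a random bijection between the two sets of copies.

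As $N\to\infty$, with probability tending to one the new adjacency eigenvalues are at most $2\sqrt{d-1}+1$ in absolute value (Puder [2015]). So $\lambda\le C/\sqrt d$ still holds. Tagging each copy by its original leaves $m$ and $\gamma$ unchanged, and Theorems 1 and 2 give $\beta^*=\Theta(\log d)$. A random $d$-network of the same large size has $\beta^*=\Theta(\sqrt d)$.

# 5 Concluding Remarks

## 5.1 Related Literature

The model, its reduction to (1), the condition involving $\Delta$, and the anti-coordination example all come from FT. Hu, Soh, and Piliouras [2023] study consensus under smooth fictitious play when the nodes of a network are populations, and their concern is agreement within each population. Dall'Asta [2021] studies two-action coordination games on random graphs, including simulations of SFP.

Wang [2026] gives a sharp Euclidean contraction condition for affine logit systems. That condition implies a unique rest point, which conformity does not require. It also involves the spectral norm of the projected payoff matrix, which can be of order $m$ when payoffs lie in $[0,1]$. Our bounds on $\beta^*$ are uniform in $m$, and allow the common belief to have several limits or to cycle.

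Counting labelings is a standard way to obtain entropy inequalities on random regular graphs; see Backhausz and Szegedy [2019]. The idea of replacing a low-information message by a short one comes from communication complexity, in particular Chakrabarti, Shi, Wirth, and Yao [2001] and Harsha et al. [2010]. Lemma 4 combines these ideas with a spectral estimate, in order to remove additive errors and to let the action set grow with the population.

## 5.2 Conclusion

On random $d$-networks with $d\le M/2$, additional partners raise the order of the conformity threshold only until each agent has about $\log^2M$ of them. We have not determined the leading constant for $d$ of order $\log^2M$ or less.

The threshold is a worst case over games, and the name-tag game is chosen after the network. Theorem 2 gives positive probability of lasting disagreement from all priors. Its proof gives probability near one from strong priors close to the $\sigma_i$, but from other priors the probability may be very small.

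# Appendix

*Proof of the upper bound in Theorem 1.* Let $S=\{A,B\}$, with payoff 1 if the two actions differ and 0 otherwise, and suppose that $\beta>2/\lambda_-$. In the coordinates $z_i=\theta_i(A)-\theta_i(B)$, equation (1) is
$$\dot z_i=G_i(z)=-\sum_jq_{ij}\tanh(\beta z_j/2)-z_i.$$
The only solution with equal coordinates that is bounded on all of $\mathbb R$ is zero. By Lemma 2, conformity therefore implies $z_n\to0$, up to a null event.

Following FT, adjoin the variables $y_{i,n}$ from the proof of Lemma 2. Let $\chi_{i,n+1}$ indicate that $i$ plays in period $n+1$. Then
$$y_{i,n+1}-y_{i,n}=\frac{\chi_{i,n+1}-y_{i,n}}{n+2}.$$
So $(z_n,y_n)$ satisfies the recursion of Section 2.3 on $\mathbb R^M\times(0,\infty)^M$, with drift $(p_iG_i(z)/y_i,\ p_i-y_i)_i$ and $b_n=O(1/n)$. The noise is almost surely eventually bounded, because $y_{i,n}\to p_i$. At $z=0$, $y_i=p_i$, the Jacobian is block diagonal, with blocks $-\frac\beta2Q-\mathrm{Id}$ and $-\mathrm{Id}$. It has the positive eigenvalue $\beta\lambda_-/2-1$.

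Let $v$ be a left eigenvector of $Q$ for $-\lambda_-$. The functional $(z,y)\mapsto v\cdot z$ depends only on the unstable component. Choose $i$ with $v_i\ne0$ and $j$ with $p_{ij}>0$. Given that $\{i,j\}$ is drawn, and given $i$'s action, switching $j$'s action changes this functional of the noise by $2|v_i|/y_{i,n}$. Each of $j$'s actions has probability at least $1/(1+e^\beta)$. Hence $\liminf E(|U^+_{n+1}|\mid\mathcal F_n)>0$, and Theorem B shows that conformity has probability zero. $\square$

*Proof of Lemma 3.* The left side is linear in $W$, so it suffices to treat $W$ with values in $\{0,1\}$. Fix $\ell,g,g',W$, and call the left side $Y$. Put
$$H=H(g)+H(g'),\qquad\varepsilon=\frac1{\sqrt d}+\frac\ell{\sqrt{Md}}.$$
Let $T$ be the set of agents labeled by $g$ or $g'$, and let $w=|T|/M$. Then $w\le1$ and $w\le H/\log2$.

Apply Theorem C with $W_{ij}=W(g_i,g'_j)$ and $X=\ell^2+2M(H+1)$. We have $\sum_{i,j}W_{ij}\le w^2M^2$, and $Eq_{ij}=1/(M-1)$ for $i\ne j$. Hence $EZ\le2w^2Md$ and $EY\le w^2/(M-1)$. Also $Y-EY=(Z-EZ)/(Md)$ and $X/(Md)\le2\varepsilon^2(1+H)$. Except with probability $e^{-X}$, therefore,
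$$Y\le\frac{w^2}{M-1}+Cw\varepsilon\sqrt{1+H}+C\varepsilon^2(1+H).\tag{8}$$

For each $\ell$ there are $2^{\ell^2}$ choices of $W$, and
$$\sum_ge^{-2MH(g)}\le\Big(1+\sum_{k\ge1}\frac1{4k^2}\Big)^M\le e^{M/2}.$$
The probability that (8) fails for some $\ell,g,g',W$ is thus at most $e^{-M}\sum_{\ell\ge1}(2/e)^{\ell^2}$, which tends to zero.

Suppose that (8) always holds and that $\lambda\le C/\sqrt d$. If $w\ge\varepsilon$, then (8) and $1/(M-1)\le\varepsilon$ give
$$Y\le C\varepsilon w(1+H)\le C\varepsilon(w+H)\le C\varepsilon H.$$
If $w<\varepsilon$, the spectral bound gives
$$Y\le\frac1M\sum_{i,j\in T}q_{ij}\le w^2+\lambda w\le C\varepsilon w\le C\varepsilon H.\qquad\square$$

*Proof of Lemma 5.* Each group has at most $k=\lceil M/m\rceil$ members. Fix a tag $s$ and an agent $i\notin V_s$. Let $T_s$ be the union of the groups linked to $V_s$. Then $|T_s|\le k^2d$, and $d\,u(s,\sigma_i)$ is the number of pairings in which $i$'s partner belongs to $T_s$.

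Let $N_1$ count the pairings in which $i$'s partner belongs to $V_s$. This count is binomial, with $d$ trials and success probability at most $k/(M-1)$.

Now reveal the partners of the members of $V_s$ in all pairings. This determines $T_s$. In the pairings not counted by $N_1$, the partners of $i$ are conditionally independent, and each is uniform on at least $M-2k-1$ agents. The number $N_2$ of them that lie in $T_s$ is therefore stochastically dominated by a binomial variable with $d$ trials and success probability $k^2d/(M-2k-1)$. Moreover,
$$d\,u(s,\sigma_i)\le N_1+N_2.$$

In the first case $k=1$, and the two success probabilities are $o(1)$ and at most $1/2+o(1)$. By Hoeffding's inequality, $N_1+N_2\le3d/4$ except with probability $2e^{-cd}$.

In the second case $k\le2M/m$, so $k^2d\le4M/\log M$. Both success probabilities are then at most $5/\log M$ for large $M$. A binomial variable exceeds $t$ with probability at most $2^{-t}$ when $t$ is at least six times its mean. Taking $t=30d/\log M\ge30\log M$ gives $N_1+N_2\le60d/\log M$ except with probability $2M^{-20}$.

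In both cases, a union bound over at most $M^2$ pairs $(i,s)$ completes the proof. $\square$
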